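\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nB}[1]{\|#1\|_{\mathcal B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Multi-Step Off-Policy Q-Learning with a Nearly Optimal Worst-Case Noise Margin for Data-Based LQR Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies off-policy Q-learning for the discrete-time linear quadratic regulator when the states are measured with unknown deterministic errors. Let $h$ bound the norm of the optimal Q-function matrix, after the positive definite weights are normalized. We show that the one-step algorithm of Lopez, Alsalti and M\"uller can fail at a noise-to-signal ratio of order $1/h$, and so can least-squares certainty equivalence. We then propose an $L$-step algorithm that returns a static feedback gain. It requires data that satisfy the rank condition of Willems' lemma at depth $L$, and the noise-to-signal ratio is measured at this depth. For a power of two $L$ with $2\le L\le h$, the algorithm tolerates ratios of order $\sqrt L/h$, up to factors that are logarithmic in $h$ and independent of the dimensions. In this range it converges quadratically, and its final gain is stabilizing with a relative cost error that is quadratic in the noise. With exact data the gain is optimal. We also prove that no method can guarantee a stabilizing gain beyond the order $\sqrt{\min\{L,h\}}/h$. Hence, for data that are exciting at depth $L\ge h$, the best worst-case noise margin is $h^{-1/2}$ up to logarithmic factors.
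\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ata-based} control replaces the model of a plant by a record of its behavior. Since every record contains measurement errors, a design method of this kind should be judged both by its output on exact data and by the amount of noise that it tolerates. The linear quadratic regulator (LQR) is the standard problem on which to ask both questions.

Indirect methods first estimate the system matrices. The optimal gain of the estimated model has a cost error that is quadratic in the model error \cite{Mania}, provided that this error is small compared with a negative power of the norm of the Riccati solution $P$ \cite{SimFos}. For example, the admissible model error in \cite{Perdomo} is $1/(229\|P\|^3)$. A recent frequency-domain treatment of Riccati perturbations is given in \cite{Newton}.

Direct methods compute the controller from the data, often by means of Willems' Fundamental Lemma \cite{Willems}. Conditions on the signal-to-noise ratio for such designs are derived in \cite{DeTi20,DeTi21,Dorfler}. Linear matrix inequalities (LMIs) that certify all systems consistent with the data are available for process noise \cite{Waarde} and for measurement errors \cite{Bisoffi}. Exact limits on the process noise in scalar experiments are determined in \cite{Peregudin}.

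Q-learning for the LQR problem \cite{Bradtke} is a data-based form of Hewer's policy iteration \cite{Hewer}, whose sensitivity to evaluation errors is analyzed in \cite{Pang,Rodriguez}. The closest work to ours, and our starting point, is the off-policy algorithm of Lopez, Alsalti and M\"uller \cite{LAM}. They prove that it converges monotonically and quadratically to the LQR solution from a single persistently exciting (PE) trajectory \cite[Theorems 4 and 5]{LAM}. They extend stability and monotonicity to noisy state measurements \cite[Theorems 7 and 8]{LAM}. The admissible noise there is inversely proportional to the norm of the current Q-function matrix, and to the squared norm of the first one in the bound that covers all iterations. These norms are large for slow or weakly actuated plants.

The data-based designs above use the trajectory as a collection of one-step transitions. They do not exploit the fact that the error at the end of one transition is also the error at the start of the next. Because of this fact, measurement errors do not accumulate along a recorded trajectory, although they do accumulate along the predictions of a one-step model. We determine how much can be gained from it.

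Let $h$ bound the norm of the optimal Q-function matrix for identity weights, and let $\rho_L$ be the norm of the noise divided by the smallest singular value of the depth-$L$ data matrix in Willems' lemma. Our contributions are as follows. First, we design an $L$-step Q-learning algorithm, where $L$ is a power of two and $2\le L\le h$. Theorem~\ref{thmain} shows that it converges monotonically and quadratically and returns a stabilizing static gain whenever
\[
\varepsilon=80\,c\,\rho_L\Big(\frac{h}{\sqrt L}+\sqrt h\,\log_2L\Big)<\frac12 .
\]
The cost of this gain is at most $1+\varepsilon^2/(1-2\varepsilon)$ times the optimal cost, from every initial state. Here $c$ is the state dimension if the last step of the algorithm is a least-squares fit, and $c=\log_2(16h)$ if it is a convex minimax fit. Second, we prove that no method can guarantee stabilization when $\rho_L$ may be as large as $26\sqrt{\min\{L,h\}}/h$. The worst-case margin of our algorithm is therefore optimal up to logarithmic factors. Third, we give data with $\rho_L\le36/h$ on which the algorithm of \cite{LAM}, least-squares certainty equivalence, and robust designs that ignore the overlap of the transitions all fail. A sharper analysis of those methods thus cannot produce our margin. The price of the improvement is an input that is PE of order $n+L$ in place of $n+1$, together with larger matrices in each iteration.

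Several of our ingredients are known. The $L$-step predictor is that of subspace predictive control \cite{Favoreel} and data-driven simulation \cite{Markovsky}, and deep Hankel matrices under process noise are used for controller synthesis in \cite{Xue}. Multi-step policy improvement is studied in \cite{Efroni}, the gap between finite-length behaviors in \cite{Padoan}, and the fitting of a gain to sample trajectories in \cite{Palan}. To our knowledge, the recursive projection that precedes our fit, the resulting margin and its converse are new.

Section~\ref{secprel} collects the preliminaries. Section~\ref{secalg} describes the algorithm and proves some basic estimates, and Section~\ref{secana} proves the main theorem. Section~\ref{seccomp} contains the converse and the comparison with one-step methods. Section~\ref{secconc} lists the remaining questions.

\section{Notation and Preliminaries}
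\label{secprel}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the $\ell^2$ norm of a sequence, or the induced norm of a linear map. The Frobenius norm is $\|\cdot\|_{\rm F}$, and $\|x\|_P^2=x^\top Px$. We write $\col(\cdot)$ for vertical stacking and $D^\dagger$ for the pseudoinverse of $D$. A matrix acts on a sequence sample by sample. A square matrix is Schur if its eigenvalues lie in the open unit disc. Subscripts $x$ and $u$ indicate the state and input blocks of a partitioned matrix.

\subsection{Willems' Fundamental Lemma and the noise model}
Consider the stabilizable system
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\label{sys}
\end{equation}
with the cost $\sum_{k\ge0}(x_k^\top Qx_k+u_k^\top Ru_k)$, where $Q,R\succ0$ are known. Replacing $x$ by $Q^{1/2}x$ and $u$ by $R^{1/2}u$, we take $Q=I$ and $R=I$. All norms refer to these coordinates.

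As in \cite{LAM}, the inputs $u_0,\dots,u_{N-1}$ are known and the measured states are
\[
\chi_k=x_k+w_k,\qquad k=0,\dots,N .
\]
No statistical assumption is made on $W=[w_0\ \cdots\ w_N]$. In particular, the noise may depend on the inputs and the states. For a depth $L$, let $X_t=[x_t\ \cdots\ x_{t+N-L}]$, and define $U_t$, $W_t$ and $\hat X_t=X_t+W_t$ in the same way. Let
\[
D=\col(X_0,U_0,\dots,U_{L-1}),\qquad \hat D=\col(\hat X_0,U_0,\dots,U_{L-1}).
\]
An input is PE of order $q$ if its block Hankel matrix with $q$ block rows has full row rank.

\begin{lem}[\cite{Willems}]
If $(A,B)$ is controllable and the input is PE of order $n+L$, then $D$ has full row rank $n+mL$.
\end{lem}

Since $\sigma_{\min}(\hat D)\ge\sigma_{\min}(D)-\|W\|$, the matrix $\hat D$ then has full row rank whenever $\|W\|<\sigma_{\min}(D)$.

\begin{defn}
The data are \emph{exciting at depth $L$} if $\hat D$ has full row rank. In that case their \emph{noise-to-signal ratio} is
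\[
\rho_L=\|W\|/\sigma_{\min}(\hat D).
\]
\end{defn}

We write $\rho$ when $L$ is fixed. Each $W_t$ is a submatrix of $W$, so
\begin{equation}
\|W_t\hat D^\dagger\|\le\rho,\qquad t=0,\dots,L.
\label{noise}
\end{equation}
Decreasing $L$ deletes rows of $\hat D$ and appends columns. Therefore $\rho_{L'}\le\rho_L$ for $L'\le L$.

\subsection{Policy iteration}
Consider a system $x_{j+1}=Y\xi_j$, where $\xi_j$ stacks the state $x_j$ and an input, with the stage cost $\xi_j^\top\bar Q\xi_j$. With $G_i=\col(I,-\Lambda^i)$, policy iteration on the Q-function is
\begin{equation}
\Theta^{i+1}=\bar Q+Y^\top G_i^\top\Theta^{i+1}G_iY,\qquad
\Lambda^{i+1}=(\Theta^{i+1}_{uu})^{-1}\Theta^{i+1}_{ux}.
\label{pi}
\end{equation}

\begin{lem}[\cite{Hewer,Lancaster,LAM}]
\label{lempi}
Let $\bar Q\succ0$ and let $YG_0$ be Schur. Then (\ref{pi}) is well defined and every $YG_i$ is Schur. The matrices $\Theta^i$ converge to the optimal Q-function matrix $\hat\Theta$, and there is a $\gamma>0$ such that, for all $i\ge1$,
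\begin{equation}
\hat\Theta\preceq\Theta^{i+1}\preceq\Theta^i,\qquad
\|\Theta^{i+1}-\hat\Theta\|\le\gamma\|\Theta^i-\hat\Theta\|^2 .
\label{conv}
\end{equation}
Moreover, $G_i$ converges to a matrix $G$. The optimal trajectory from $x$ is $\xi_j=G(YG)^jx$, and its cost is $x^\top G^\top\hat\Theta Gx$.
\end{lem}

This result is usually stated for block diagonal $\bar Q$. The general case reduces to it by adding $\bar Q_{uu}^{-1}\bar Q_{ux}x$ to the input, a change of variables that commutes with (\ref{pi}).

\section{Multi-Step Off-Policy Q-Learning Algorithm}
\label{secalg}

In this section and the next, $L\ge2$ is a power of two and the data are exciting at depth $L$.

\subsection{Algorithm design}
The algorithm has three stages. It learns a policy for blocks of $L$ steps, reduces the noise in the trajectories of this policy, and fits a static gain to them.

For the first stage, define
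\begin{equation}
\hat E=\col(\hat X_0,U_0,\dots,\hat X_{L-1},U_{L-1})\hat D^\dagger,\qquad
Y=\hat X_L\hat D^\dagger,\qquad \bar Q=\hat E^\top\hat E .
\label{lift}
\end{equation}
Given $\xi=\col(x,u_0,\dots,u_{L-1})$, the vector $\hat E\xi$ is the predicted state-input trajectory of length $L$, and $Y\xi$ is the predicted state at time $L$. Since $\hat D\hat D^\dagger=I$, the vector $\xi$ is a subvector of $\hat E\xi$, and so $\bar Q\succeq I$. We run (\ref{pi}) with the matrices (\ref{lift}). The iteration is off-policy, because the data are collected only once. For $L=1$ and a square $\hat D$, it would be the matrix form of the iteration in \cite{LAM}. Let $\hat\Theta$ and $G$ be its limits and let $\hat P=G^\top\hat\Theta G$.

The second stage uses the fact that short trajectories are known more accurately than long ones. For $\ell\in\{2,4,8,\dots,L\}$, let $\hat E_\ell$ be the leading $(n+m)\ell\times(n+m\ell)$ block of $\hat E$, and let $\hat\Pi_\ell$ be the orthogonal projector onto its range. The \emph{window} $(\ell,s)$ is the time interval $[s,s+\ell)$, where
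\[
s\in\{0,\ \ell/2,\ \ell,\ \dots,\ (L-\ell)/2\}.
\]
The first halves of the windows of length $\ell$ partition $[0,L/2)$, and each instant lies in at most two windows of length $\ell$. For $\ell<L$, the \emph{parent} of $(\ell,s)$ is the window $(2\ell,\ell\lfloor s/\ell\rfloor)$. A window is contained in its parent, and its first half is contained in the first half of its parent. Each parent has two children.

Given $\xi$, define a signal on each window by
\begin{equation}
\hat y_{L,0}=\hat E\xi,\qquad
\hat y_{\ell,s}=\hat\Pi_\ell\big(\hat y_{\rm par}|_{[s,s+\ell)}\big),
\label{tree}
\end{equation}
where $\hat y_{\rm par}$ is the signal on the parent of $(\ell,s)$. For $0\le t<L/2$, the first sample of $\hat y_{2,t}$ is a linear function of $\xi$. We denote it by $T_t\xi\in\R^{n+m}$.

The third stage uses the samples $T_tG(YG)^jx$. For a matrix $F$ with $n+m$ columns, define $\tilde O_F\succeq0$ by
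\begin{equation}
x^\top\tilde O_Fx=\sum_{j\ge0}\ \sum_{t<L/2}\|FT_tG(YG)^jx\|^2 .
\label{otilde}
\end{equation}
This matrix is the solution of an $n\times n$ Lyapunov equation. We consider two ways of making the residual $u+Kx$ small on the samples.

The \emph{least-squares fit} minimizes $\tr(\hat P^{-1}\tilde O_{[K\ I]})$ over $K$. We have $\tr(\hat P^{-1}\tilde O_F)=\tr(F\Sigma F^\top)$, where
\[
\Sigma=\sum_{t<L/2}T_tG\Gamma G^\top T_t^\top,\qquad
\Gamma=\hat P^{-1}+(YG)\Gamma(YG)^\top .
\]
The minimizers are therefore the solutions of
\begin{equation}
\hat K\Sigma_{xx}+\Sigma_{ux}=0 .
\label{ls}
\end{equation}

For the \emph{minimax fit}, let $\hat B$ consist of columns $n+1,\dots,n+m$ of $\hat X_1\hat D^\dagger$, let $H=I+\hat B^\top\hat P\hat B$, and choose
\begin{equation}
\hat K\in\arg\min_K\ \nu\big(H^{1/2}[K\ \ I]\big),\qquad
\nu(F)=\lambda_{\max}(\hat P^{-1}\tilde O_F)^{1/2}.
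\label{mm}
\end{equation}
Since $\nu$ is a seminorm, this problem is convex and its minimum is attained.

\begin{figure}[h]
\hrule\smallskip
{\bf Algorithm 1: Multi-Step Off-Policy Q-Learning}
\smallskip\hrule\smallskip
\begin{enumerate}
\item Collect data that are exciting at depth $L$, and form the matrices (\ref{lift}).
\item Choose $\Lambda^0$ such that $YG_0$ is Schur.
\item Iterate (\ref{pi}) to obtain $\hat\Theta$, $G$ and $\hat P$.
\item Compute $T_0,\dots,T_{L/2-1}$ from (\ref{tree}).
\item Return the gain $\hat K$ given by (\ref{ls}) or by (\ref{mm}).
\end{enumerate}
\smallskip\hrule
\end{figure}

Step 2 involves only the data matrix $Y$. We show below that the pair $(Y_x,Y_u)$ is stabilizable, so this step can be done by pole placement on its controllable part, in the spirit of \cite[Section V]{LAM}. Each iteration in Step 3 takes $O((n+mL)^3)$ operations. With the least-squares fit, the algorithm uses only standard linear algebra.

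\subsection{Basic results}
Let $P$ and $K^*$ be the Riccati solution and the optimal gain of (\ref{sys}). Let $A_*=A-BK^*$, $S=[A\ \ B]$ and $z=\col(x,u)$. The optimal Q-function matrix is $\Theta^*=I+S^\top PS$. For a stabilizing gain $K$, the cost of $u=-Kx$ from the state $x$ is denoted by $x^\top P^Kx$. We fix a number $h$ such that
\begin{equation}
h\ge\|\Theta^*\|\qquad\text{and}\qquad h\ge L .
\label{hdef}
\end{equation}
The algorithm does not use $h$.

With $M=(\Theta^*_{uu})^{1/2}[K^*\ \ I]$, the Riccati equation gives
\begin{equation}
\|z\|^2+\|Sz\|_P^2=\|x\|_P^2+\|Mz\|^2\qquad\text{for all }z\in\R^{n+m}.
\label{square}
\end{equation}
Taking $u=0$ and then $u=-K^*x$, we obtain
\begin{equation}
I\preceq P\preceq hI,\qquad A^\top PA\preceq hI,\qquad A_*^\top PA_*\preceq(1-1/h)P .
\label{decay}
\end{equation}

Let $\mathcal B$ be the space of square-summable trajectories $z=(z_t)_{t\ge0}$ of (\ref{sys}). These are parametrized by $x_0\in\R^n$ and $e=Mz\in\ell^2$, through
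\[
x_{t+1}=A_*x_t+\tilde Be_t,\qquad \tilde B=B(\Theta^*_{uu})^{-1/2}.
\]
Summing (\ref{square}) along a trajectory yields
\begin{equation}
\|z\|^2=\|x_0\|_P^2+\|e\|^2 .
\label{iso}
\end{equation}
The optimal trajectory $z^*(x)$ from $x$ corresponds to $e=0$. By (\ref{iso}), it is orthogonal to every element of $\mathcal B$ with zero initial state.

For a matrix $F$ with $n+m$ columns, define the number $\nB F$ and the matrix $O_F\succeq0$ by
\[
\nB F=\sup_{0\ne z\in\mathcal B}\frac{\|Fz\|}{\|z\|},\qquad x^\top O_Fx=\|Fz^*(x)\|^2 .
\]
Then
\begin{equation}
\nB I=1,\qquad \nB M\le1,\qquad O_F\preceq\nB F^2P,\qquad \|F\|\le\sqrt h\,\nB F .
\label{basic}
\end{equation}
The last inequality holds because every vector $z_0$ is the first sample of a trajectory of cost $z_0^\top\Theta^*z_0\le h\|z_0\|^2$. The next lemma explains why we measure gain errors in this norm.

\begin{lem}
\label{lemgain}
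Let $F=(\Theta^*_{uu})^{1/2}[K-K^*\ \ 0]$. If $\nB F<1$, then $K$ is stabilizing and $P^K\preceq(1-\nB F^2)^{-1}P$.
\end{lem}
\begin{proof}
The relation $u=-Kx$ is equivalent to $e=-Fz$. Fix $x_0$. By (\ref{iso}), the map $e\mapsto-Fz$ is a contraction of $\ell^2$, so it has a fixed point. Every closed-loop trajectory therefore lies in $\mathcal B$, and $K$ is stabilizing. For such a trajectory, (\ref{iso}) gives $\|z\|^2\le\|x_0\|_P^2+\nB F^2\|z\|^2$.
\end{proof}

Let $\mathcal V_\ell$ be the space of trajectories $(z_0,\dots,z_{\ell-1})$ of (\ref{sys}), which has dimension $n+m\ell$, and let $\Pi_\ell$ be the orthogonal projector onto it. The following proof uses a switching argument that is familiar from predictive control \cite{Grimm}.

\begin{lem}
\label{lemwin}
If $\ell\le h$ is even and $y\in\mathcal V_\ell$, then
\[
\sum_{t<\ell/2}\|Fy_t\|^2\le\frac{3h}{\ell}\,\nB F^2\,\|y\|^2 .
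\]
\end{lem}
\begin{proof}
Choose $t_0\in[\ell/2,\ell)$ with $\|y_{t_0}\|^2\le2\|y\|^2/\ell$. Follow $y$ before time $t_0$ and apply the optimal feedback from then on. The result is an element of $\mathcal B$ that agrees with $y$ on $[0,\ell/2)$. Its squared norm is at most $(1+2h/\ell)\|y\|^2\le(3h/\ell)\|y\|^2$.
\end{proof}

The next lemma shows that the optimal closed loop is less sensitive to disturbances that act only once every $L$ steps.

\begin{lem}
\label{lemjump}
For $r=(r_j)_{j\ge0}\in\ell^2$, let $y(r)$ be the state-input signal of the optimal closed loop that starts at rest and has $r_j$ added to its state at time $jL$. Then
\[
\|Fy(r)\|\le\sqrt6\,\frac{h}{\sqrt L}\,\nB F\,\|r\| .
\]
\end{lem}
\begin{proof}
The states $s_j$ at the times $jL$ satisfy $s_0=r_0$ and $s_j=A_*^Ls_{j-1}+r_j$. By (\ref{decay}) and $L\le h$, the norm of $A_*^L$ induced by $\|\cdot\|_P$ is at most $\exp(-L/(2h))\le1-L/(3h)$. Young's convolution inequality gives $\|P^{1/2}s\|\le(3h/L)\|P^{1/2}r\|$. Summing over the blocks,
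\begin{align*}
\|Fy(r)\|^2&=\sum_j\big(\|s_j\|_{O_F}^2-\|A_*^Ls_j\|_{O_F}^2\big)
=\sum_j\big(\|s_j\|_{O_F}^2-\|s_j-r_j\|_{O_F}^2\big)\\
&\le2\sum_js_j^\top O_Fr_j\le2\nB F^2\,\|P^{1/2}s\|\,\|P^{1/2}r\|\le\frac{6h^2}{L}\nB F^2\|r\|^2 .\qedhere
\end{align*}
\end{proof}

Finally, we bound $\nB F$ by using optimal trajectories only. Both parts of the next lemma adapt classical estimates for Hankel operators; see \cite{BoydDoyle} for the first and \cite{Peller} for the dyadic decomposition in the second.

\begin{lem}
\label{lemgram}
Let $F=[F_x\ \ 0]$ and $\tau\ge0$.
\begin{enumerate}
\item[(i)] If $\tr(P^{-1}O_F)\le\tau^2$, then $\nB F\le\sqrt{5n}\,\tau$.
\item[(ii)] If $O_F\preceq\tau^2P$, then $\nB F\le\tau\log_2(16h)$.
\end{enumerate}
\end{lem}
\begin{proof}
In both cases $O_F\preceq\tau^2P$. Let $f_k=F_xA_*^k\tilde B$ and $g=\max_{|\lambda|=1}\|\sum_{k\ge0}f_k\lambda^k\|$. Splitting $z\in\mathcal B$ into its free and forced responses gives $\|Fz\|\le\tau\|x_0\|_P+g\|e\|$. By (\ref{iso}),
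\begin{equation}
\nB F^2\le\tau^2+g^2 .
\label{taug}
\end{equation}
Write $f_{i+j}=\mathcal O_i\mathcal C_j$, with $\mathcal O_i=F_xA_*^iP^{-1/2}$ and $\mathcal C_j=P^{1/2}A_*^j\tilde B$. The block column $\col(\mathcal O_0,\mathcal O_1,\dots)$ has norm at most $\tau$. Summing (\ref{square}) from $x_0=0$ gives $\|x_t\|_P^2\le\sum_{k<t}\|e_k\|^2$ for all $t$, so the block row $[\mathcal C_0\ \mathcal C_1\ \cdots]$ has norm at most one.

(i) The block row has $n$ rows, so $\sum_j\|\mathcal C_j\|_{\rm F}^2\le n$. Also $\sum_i\|\mathcal O_i\|_{\rm F}^2=\tr(P^{-1}O_F)\le\tau^2$. Separating even and odd $k$ and using the C\textup{auchy}--Schwarz inequality,
\[
g\le\sum_j\big(\|\mathcal O_j\|+\|\mathcal O_{j+1}\|\big)\|\mathcal C_j\|\le2\sqrt n\,\tau .
\]
The claim follows from (\ref{taug}).

(ii) The Hankel operator $[f_{i+j}]$ has norm at most $\tau$. For $|\lambda|=1$ and every integer $q\ge1$, the same bound therefore holds for
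\[
\frac1q\sum_{0\le i,j<q}f_{i+j}\lambda^{i+j}=\sum_{k\ge0}\phi_q(k+1)f_k\lambda^k,\qquad
\phi_q(s)=\max\{0,\min\{s/q,\,2-s/q\}\}.
\]
Let $p=\lceil\log_2(2h^2)\rceil$ and $\psi=\frac12\big(\phi_{2^p}+\sum_{i=0}^p\phi_{2^i}\big)$. If $2^i\le s<2^{i+1}$ with $i<p$, then
\[
2\psi(s)=s2^{-p}+(2-s2^{-i})+s(2^{-i}-2^{-p})=2 .
\]
For $s\ge2^p$ we have $\psi(s)=\phi_{2^p}(s)$. Hence $\psi=1$ on $[1,2^p]$, and $0\le\psi\le1$ beyond this interval. By (\ref{decay}), $\|f_k\|\le\tau(1-1/(2h))^k$, so $\sum_{k\ge2^p}\|f_k\|\le2h\exp(-h)\,\tau\le\tau$. It follows that
\[
g\le\tfrac12(p+2)\tau+\tau\le(\log_2h+3)\tau ,
\]
and (\ref{taug}) gives the claim.
\end{proof}

\section{Algorithm Analysis}
\label{secana}

We first compare the learned block policy with the optimal one. We then bound the error that remains after the projections, and finally we analyze the fit. Put
\[
\theta=\rho h/\sqrt L .
\]
Since $L\le h$, we have $\rho\sqrt L\le\rho\sqrt h\le\theta$.

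For the analysis only, define
\[
E=\col(X_0,U_0,\dots,X_{L-1},U_{L-1})\hat D^\dagger ,
\]
and let $E_\ell$ be its leading block of the same size as $\hat E_\ell$. Linear combinations of trajectories are trajectories, so the range of $E_\ell$ lies in $\mathcal V_\ell$. The trajectory $E\xi$ starts at $X_0\hat D^\dagger\xi$ and leads to the state $X_L\hat D^\dagger\xi$ at time $L$. By (\ref{noise}),
\begin{equation}
\|(\hat E_\ell-E_\ell)\xi\|\le\rho\sqrt\ell\,\|\xi\|\le\rho\sqrt\ell\,\|\hat E_\ell\xi\| .
\label{eerr}
\end{equation}
The range of $\hat E_\ell$ has the same dimension as $\mathcal V_\ell$. For subspaces of equal dimension, $\|\hat\Pi_\ell-\Pi_\ell\|=\|(I-\Pi_\ell)\hat\Pi_\ell\|$ \cite[Section 2.5]{Golub}. Hence
\begin{equation}
\|\hat\Pi_\ell-\Pi_\ell\|\le\rho\sqrt\ell .
\label{gap}
\end{equation}
For a sequence $\xi=(\xi_j)_{j\ge0}$, we identify $E\xi$ and $\hat E\xi$ with the signals obtained by concatenating their blocks.

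\begin{lem}
\label{lemblock}
Let $\theta\le1/100$. Then $(Y_x,Y_u)$ is stabilizable, and
\begin{equation}
\tfrac45\hat P\preceq P\preceq\tfrac54\hat P .
\label{pcomp}
\end{equation}
Moreover, for all $x$ and $F$, the sequence $\xi_j=G(YG)^jx$ satisfies
\begin{equation}
\|F(E\xi-z^*(x))\|\le19\,\theta\,\nB F\,\|x\|_{\hat P}.
\label{blockerr}
\end{equation}
\end{lem}
\begin{proof}
On square-summable sequences, with the convention $\xi_{-1}=0$, define
\[
(\mathcal J\xi)_j=X_0\hat D^\dagger\xi_j-X_L\hat D^\dagger\xi_{j-1},\qquad
(\hat{\mathcal J}\xi)_j=\hat X_0\hat D^\dagger\xi_j-Y\xi_{j-1}.
\]
The sequence $\mathcal J\xi$ lists the jumps of the state of $E\xi$ at the times $jL$. Write $r^x=(x,0,0,\dots)$. The equation $\hat{\mathcal J}\xi=r^x$ says that $\xi$ is a trajectory of the block system $Y$ from $x$. By (\ref{noise}) and (\ref{eerr}), every $\xi$ satisfies
\begin{equation}
\|(\hat{\mathcal J}-\mathcal J)\xi\|\le2\rho\|\hat E\xi\|,\qquad
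\|(\hat E-E)\xi\|\le\theta\|\hat E\xi\|,\qquad
\|\xi\|\le\|\hat E\xi\|\le\frac{\|E\xi\|}{1-\theta}.
\label{three}
\end{equation}

We first construct right inverses of $\mathcal J$ and $\hat{\mathcal J}$. By (\ref{three}), the matrix $E$ is injective, so its range is $\mathcal V_L$. For each $r\in\ell^2$ there is therefore a unique sequence $\mathcal Rr$ with $E\mathcal Rr=y(r)$, where $y(r)$ is the signal of Lemma~\ref{lemjump}. Then $\mathcal J\mathcal R=I$, and that lemma with $F=I$ gives
\[
\|\hat E\mathcal Rr\|\le\frac{\sqrt6}{1-\theta}\frac{h}{\sqrt L}\|r\|\le\frac{5h}{2\sqrt L}\|r\| .
\]
Consequently $\|\hat{\mathcal J}\mathcal R-I\|\le5\theta$. The operator $\hat{\mathcal R}=\mathcal R(\hat{\mathcal J}\mathcal R)^{-1}$ is thus well defined, and
\begin{equation}
\hat{\mathcal J}\hat{\mathcal R}=I,\qquad \|\hat E\hat{\mathcal R}r\|\le\frac{3h}{\sqrt L}\|r\| .
\label{rhat}
\end{equation}
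The block system has the square-summable trajectory $\hat{\mathcal R}r^x$ from every $x$. Hence it is stabilizable, and Lemma~\ref{lempi} applies.

Now let $\xi$ be its optimal trajectory from $x$, scaled so that $\|\hat E\xi\|=\|x\|_{\hat P}=1$. Put
\[
r=\mathcal J\xi-r^x,\qquad \varphi=\xi-\mathcal R\mathcal J\xi,\qquad d=E\varphi .
\]
Then $\|r\|\le2\rho$ by (\ref{three}). Since $\mathcal J\varphi=0$, the signal $d$ lies in $\mathcal B$ and has zero initial state, so it is orthogonal to $z^*(x)$. From $y(r^x)=z^*(x)$ and Lemma~\ref{lemjump},
\begin{equation}
E\xi=z^*(x)+d+y(r),\qquad \|Fy(r)\|\le5\theta\nB F .
\label{split}
\end{equation}
With $F=I$ and (\ref{three}), this gives
\begin{equation}
\|\hat E\xi-z^*(x)-d\|\le6\theta .
\label{six}
\end{equation}

It remains to bound $d$. The sequence $\hat\varphi=\varphi-\hat{\mathcal R}\hat{\mathcal J}\varphi$ lies in the kernel of $\hat{\mathcal J}$. Optimality of $\xi$ therefore gives $\langle\hat E\xi,\hat E\hat\varphi\rangle=0$. Since $\hat{\mathcal J}\varphi=(\hat{\mathcal J}-\mathcal J)\varphi$, the bounds (\ref{three}) and (\ref{rhat}) give
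\[
\|\hat E\hat\varphi-d\|\le(\theta+6\theta)\|\hat E\varphi\|\le8\theta\|d\| .
\]
Hence
\[
\|d\|^2=\langle z^*(x)+d,\,d\rangle
\le\langle\hat E\xi,\,d-\hat E\hat\varphi\rangle+6\theta\|d\|\le14\theta\|d\| .
\]
Thus $\|d\|\le14\theta$ and $\|Fd\|\le14\theta\nB F$. Together with (\ref{split}), this proves (\ref{blockerr}). Finally, by (\ref{six}), the number $\|x\|_P^2=\|z^*(x)+d\|^2-\|d\|^2$ lies between $(1-6\theta)^2-(14\theta)^2\ge4/5$ and $(1+6\theta)^2\le5/4$. This proves (\ref{pcomp}).
\end{proof}

The signal $E\xi$ in Lemma~\ref{lemblock} is not available to the algorithm. If we simply replaced it by $\hat E\xi$, then (\ref{basic}) and (\ref{eerr}) would give an additional error of $\rho\sqrt{hL}$. At $L=h$ this would cancel the whole gain from using blocks. The projections (\ref{tree}) replace the factor $\sqrt L$ by a multiple of $\log_2L$.

\begin{lem}
\label{lemtree}
Let $\theta\le1/100$. For all $\xi\in\R^{n+mL}$ and all $F$,
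\[
\Big(\sum_{t<L/2}\big\|F\big(T_t\xi-(E\xi)_t\big)\big\|^2\Big)^{1/2}
\le12\,\rho\sqrt h\,(\log_2L)\,\nB F\,\|\hat E\xi\| .
\]
\end{lem}
\begin{proof}
Scale $\xi$ so that $\|\hat E\xi\|=1$. Put $y_{L,0}=E\xi$, and $y_{\ell,s}=\Pi_\ell\hat y_{\ell,s}$ for $\ell<L$. By (\ref{eerr}) and (\ref{gap}), on every window
\begin{equation}
y_{\ell,s}\in\mathcal V_\ell,\qquad \|\hat y_{\ell,s}-y_{\ell,s}\|\le\rho\sqrt\ell\,\|\hat y_{\ell,s}\| .
\label{near}
\end{equation}

Fix a window $(\ell,s)$ with $\ell<L$. Let $\hat v$ and $v$ be the restrictions to this window of the parent signals $\hat y_{\rm par}$ and $y_{\rm par}$. Then $v\in\mathcal V_\ell$, $\|\hat v\|\le\|\hat y_{\rm par}\|$ and $\|\hat v-v\|\le\rho\sqrt{2\ell}\,\|\hat y_{\rm par}\|$. Define the increments
\begin{align*}
\hat\delta_{\ell,s}&=\hat y_{\ell,s}-\hat v=(\hat\Pi_\ell-\Pi_\ell)\hat v-(I-\Pi_\ell)(\hat v-v),\\
\delta_{\ell,s}&=y_{\ell,s}-v=\Pi_\ell(\hat\Pi_\ell-\Pi_\ell)\hat v+\Pi_\ell(\hat v-v).
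\end{align*}
By (\ref{gap}), both have norm at most $(1+\sqrt2)\rho\sqrt\ell\,\|\hat y_{\rm par}\|$. Let $\alpha_\ell=(\sum_s\|\hat y_{\ell,s}\|^2)^{1/2}$. Since each parent has two children,
\begin{equation}
\max\Big\{\sum_s\|\hat\delta_{\ell,s}\|^2,\ \sum_s\|\delta_{\ell,s}\|^2\Big\}^{1/2}
\le(2+\sqrt2)\rho\sqrt\ell\,\alpha_{2\ell}.
\label{inc}
\end{equation}

We claim that $\alpha_\ell\le2$ for all $\ell$. We have $\alpha_L=1$. Let $\ell<L$ and assume the claim for all longer windows. The signal $\hat y_{\ell,s}$ is the restriction of $\hat y_{L,0}$ plus the restrictions of the increments $\hat\delta$ of the window itself and of its ancestors of length less than $L$. Each instant lies in at most two windows of length $\ell$. The triangle inequality and (\ref{inc}) therefore give
\[
\alpha_\ell\le\sqrt2\Big(1+2(2+\sqrt2)\rho\sum_{\ell'\in\{2,4,8,\dots,L/2\}}\sqrt{\ell'}\Big)
\le\sqrt2\,\big(1+17\rho\sqrt L\big)\le2 ,
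\]
where we used $\sum\sqrt{\ell'}\le(1+\sqrt2)\sqrt L$ and $\rho\sqrt L\le1/100$. This proves the claim.

For $t<L/2$, let $s_\ell(t)$ be the start of the window of length $\ell$ whose first half contains $t$. These windows form a chain of parents. Writing $(t)$ for the sample at time $t$, we obtain
\[
T_t\xi-(E\xi)_t=(\hat y_{2,t}-y_{2,t})(t)+\sum_{\ell\in\{2,4,8,\dots,L/2\}}\delta_{\ell,s_\ell(t)}(t),
\]
where the sum is empty if $L=2$. Apply $F$ and take the $\ell^2$ norm over $t$. By (\ref{basic}) and (\ref{near}), the first term contributes at most $\sqrt h\,\nB F\,\rho\sqrt2\,\alpha_2\le3\rho\sqrt h\,\nB F$. Each $\delta_{\ell,s}$ lies in $\mathcal V_\ell$, and only its first half is used. By Lemma~\ref{lemwin} and (\ref{inc}), the term with index $\ell$ contributes at most
\[
\sqrt{3h/\ell}\;\nB F\cdot2(2+\sqrt2)\rho\sqrt\ell\le12\rho\sqrt h\,\nB F .
\]
There are $\log_2L-1$ such terms, which proves the lemma.
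\end{proof}

We can now prove the main result.

\begin{thm}
\label{thmain}
Let (\ref{sys}) be stabilizable, let $L\ge2$ be a power of two, let the data be exciting at depth $L$, and let $h\ge\max\{\|\Theta^*\|,L\}$. Put $c=n$ for the least-squares fit and $c=\log_2(16h)$ for the minimax fit. Suppose that
\begin{equation}
\varepsilon:=80\,c\,\rho_L\Big(\frac h{\sqrt L}+\sqrt h\,\log_2L\Big)<\frac12 .
\label{margin}
\end{equation}
Then Step 2 of Algorithm 1 is feasible. For every choice made in that step, the iteration converges to the same limit, monotonically and quadratically as in (\ref{conv}). Every gain $\hat K$ returned by Step 5 stabilizes (\ref{sys}) and satisfies
\begin{equation}
P\preceq P^{\hat K}\preceq\Big(1+\frac{\varepsilon^2}{1-2\varepsilon}\Big)P .
\label{costbound}
\end{equation}
If $W=0$, then $\hat K=K^*$.
\end{thm}
\begin{proof}
Condition (\ref{margin}) implies $\theta\le1/100$. The statements on the iteration follow from Lemmas~\ref{lemblock} and~\ref{lempi}.

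Put $\beta=20\rho\,(h/\sqrt L+\sqrt h\log_2L)$, so that $\varepsilon=4c\beta$. For any $F$, define $O_F'\succeq0$ by
\[
x^\top O'_Fx=\sum_{j\ge0}\ \sum_{t<L/2}\|Fz^*_{jL+t}(x)\|^2 .
\]
A shift by $L/2$ maps the first halves of the blocks onto the second halves. Hence
\begin{equation}
O_F=O_F'+(A_*^{L/2})^\top O_F'A_*^{L/2}.
\label{halves}
\end{equation}
Apply Lemma~\ref{lemtree} to each $\xi_j=G(YG)^jx$, use $\sum_j\|\hat E\xi_j\|^2=\|x\|_{\hat P}^2$, and add (\ref{blockerr}). This yields
\begin{equation}
\big|\,\|x\|_{\tilde O_F}-\|x\|_{O_F'}\big|\le\beta\,\nB F\,\|x\|_{\hat P}\qquad\text{for all }x\text{ and }F.
\label{key}
\end{equation}
Since $Mz^*(x)=0$ and $\nB M\le1$, we obtain in particular
\begin{equation}
\tilde O_M\preceq\beta^2\hat P .
\label{om}
\end{equation}

From now on let $F=(\Theta^*_{uu})^{1/2}[\hat K-K^*\ \ 0]$, so that $M+F=(\Theta^*_{uu})^{1/2}[\hat K\ \ I]$. We show for both fits that
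\begin{equation}
\nB F\le4c\beta\,(1+\nB F).
\label{boot}
\end{equation}

\emph{Least-squares fit.} Equation (\ref{ls}) gives $(M+F)\Sigma F^\top=0$. Together with (\ref{om}), this implies
\[
\tr(\hat P^{-1}\tilde O_F)=\tr(F\Sigma F^\top)\le\tr(M\Sigma M^\top)=\tr(\hat P^{-1}\tilde O_M)\le n\beta^2 .
\]
Apply (\ref{key}) to the $n$ columns of $\hat P^{-1/2}$. The triangle inequality gives $\tr(\hat P^{-1}O'_F)\le n\beta^2(1+\nB F)^2$. By (\ref{pcomp}), $P^{-1}\preceq\frac54\hat P^{-1}$. By (\ref{decay}), the matrix $P^{1/2}A_*P^{-1/2}$ is a contraction, so $A_*P^{-1}A_*^\top\preceq P^{-1}$. Hence (\ref{halves}) gives
\[
\tr(P^{-1}O_F)\le2\tr(P^{-1}O_F')\le\tfrac52\,n\beta^2(1+\nB F)^2 .
\]
Lemma~\ref{lemgram}(i) now gives (\ref{boot}) with $c=n$.

\emph{Minimax fit.} From $\hat X_1=A\hat X_0+BU_0+W_1-AW_0$, we see that $\hat B-B$ consists of $m$ columns of $(W_1-AW_0)\hat D^\dagger$. By (\ref{noise}) and (\ref{decay}),
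\[
\|P^{1/2}(\hat B-B)\|\le2\rho\sqrt h\le0.02 .
\]
Since $\Theta^*_{uu}=I+B^\top PB\succeq I$, it follows that $0.98^2\,\Theta^*_{uu}\preceq I+\hat B^\top P\hat B\preceq1.02^2\,\Theta^*_{uu}$. With (\ref{pcomp}), this gives $\frac23\Theta^*_{uu}\preceq H\preceq\frac32\Theta^*_{uu}$. Using the minimality of $\hat K$ and then (\ref{om}),
\[
\nu(M+F)\le\sqrt{\tfrac32}\,\nu\big(H^{1/2}[\hat K\ \ I]\big)
\le\sqrt{\tfrac32}\,\nu\big(H^{1/2}[K^*\ \ I]\big)\le\tfrac32\,\nu(M)\le\tfrac32\beta .
\]
Thus $\nu(F)\le\frac52\beta$, and (\ref{key}) gives $O_F'\preceq\frac{25}4\beta^2(1+\nB F)^2\hat P$. By (\ref{pcomp}), (\ref{halves}) and (\ref{decay}),
\[
O_F\preceq16\,\beta^2(1+\nB F)^2P .
\]
Lemma~\ref{lemgram}(ii) now gives (\ref{boot}) with $c=\log_2(16h)$.

The number $\nB F\le\|F\|$ is finite, so (\ref{boot}) implies $\nB F\le\varepsilon/(1-\varepsilon)<1$. Lemma~\ref{lemgain} gives stability and (\ref{costbound}). If $W=0$, then $\varepsilon=0$, and $F=0$ by (\ref{basic}).
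\end{proof}

\begin{rem}
Theorem~\ref{thmain} concerns the gain computed from the limit of (\ref{pi}). Unlike \cite[Theorem 7]{LAM}, it makes no claim about applying early iterates to the plant. For the least-squares fit, the proof bounds every solution of (\ref{ls}), so $\Sigma_{xx}\succ0$. The fitted gain is then a smooth function of $(\hat\Theta,G)$ near the limit. The gains fitted from $(\Theta^i,G_i)$ therefore converge to $\hat K$ and are stabilizing for all large $i$.
\end{rem}

\begin{rem}
The ratio $\rho_L$ can be much larger than $\rho_1$ if the input is poorly exciting at depth $L$. For white inputs and long records, however, the excitation does not decrease with $L$. If $A$ is Schur and the inputs are bounded and i.i.d. with zero mean and identity covariance, then $DD^\top/N$ converges almost surely, for each fixed $L$, to the block diagonal matrix formed by the controllability Gramian and an identity. The smallest eigenvalue of this limit does not depend on $L$.
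\end{rem}

\section{Robustness Comparison with Other Data-Based Algorithms}
\label{seccomp}

This section shows that the margin (\ref{margin}) is nearly the largest possible in the worst case, and that one-step methods do not reach it. Both results use the following experiment.

Let $h\ge18$, let $L\ge1$ be any integer, and put $b=9/h$ and $a=1+b$. Consider the two controllable scalar systems $(A,B)=(a,\pm b)$. The gains $\pm2$ give the closed-loop pole $1-b$, so $P\le5/(b(2-b))\le10/(3b)$. Since $b\le1/2$,
\[
\|\Theta^*\|=1+P(a^2+b^2)\le1+\frac{25}{3b}\le h .
\]
No gain $K$ stabilizes both systems, because $(a-bK)+(a+bK)>2$.

Take $N=3L$, $u_L=1$ and $u_k=0$ for $k\ne L$. This input is PE of order $L+1$. Suppose that the measurements are nondecreasing and that $\chi_0=1$. Then
\begin{equation}
\sigma_{\min}(\hat D)\ge1/2 .
\label{half}
\end{equation}
To see this, let $v=\col(\chi_L,\dots,\chi_1)$. We have
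\[
\hat D\hat D^\top=\begin{bmatrix}\sum_{k=0}^{2L}\chi_k^2&v^\top\\ v&I\end{bmatrix},\qquad
\sum_{k=0}^{2L}\chi_k^2\ge1+2\|v\|^2\ge\tfrac14+\tfrac43\|v\|^2 ,
\]
and a Schur complement shows that $\hat D\hat D^\top\succeq I/4$.

\subsection{A limit for all methods}

\begin{thm}
\label{thlow}
Let $h\ge18$ and $L\ge1$. There are two controllable scalar systems with $\|\Theta^*\|\le h$ that have no common stabilizing gain and that produce identical measurements under the same input, which is PE of order $L+1$. For both systems,
\[
\rho_L\le26\sqrt{\min\{L,h\}}\,/h .
\]
\end{thm}
\begin{proof}
Under the input above, the system $(a,\pm b)$ has the trajectory
\[
x_k=a^k\mp ba^{k-L-1}\quad(k\le L),\qquad x_k=a^k\quad(k>L).
\]
Let the measurements be $\chi_k=a^k$ in both cases. Then
\[
\|W\|^2=b^2\sum_{j=1}^{L+1}a^{-2j}\le b^2\min\Big\{L+1,\frac1{2b}\Big\}\le2b^2\min\{L,h\}.
\]
By (\ref{half}), $\rho_L\le2\|W\|\le18\sqrt2\,\sqrt{\min\{L,h\}}/h$.
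\end{proof}

Let $\rho^*(h,L)$ be the supremum of the numbers $r$ with the following property. There is a map from data to gains, which may depend on $h$, $L$ and $r$, that stabilizes every stabilizable system with $\|\Theta^*\|\le h$, of any dimensions, from every record of that system with $\rho_L\le r$.

\begin{cor}
For $h\ge18$ and every integer $L\ge2$,
\[
\frac{\sqrt{\min\{L,h\}}}{230\,h\log_2^2(16h)}\ \le\ \rho^*(h,L)\ \le\ \frac{26\sqrt{\min\{L,h\}}}{h}.
\]
If the class is restricted to systems with at most $n$ states and $L\le h/\log_2^2h$, then the lower bound can be replaced by $\sqrt L/(460\,nh)$. Both lower bounds are achieved by Algorithm 1.
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thlow}. For the lower bounds, run Algorithm 1 at depth $L'$, the largest power of two that does not exceed $\min\{L,h\}$. Then $L'\ge\min\{L,h\}/2$ and $\rho_{L'}\le\rho_L$. The parenthesis in (\ref{margin}) is at most $(h/\sqrt{L'})\log_2(16h)$ in general, and at most $2h/\sqrt{L'}$ if $L\le h/\log_2^2h$. Use the minimax fit in the first case and the least-squares fit in the second. In both cases $\varepsilon\le80\sqrt2/230<1/2$.
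\end{proof}

\subsection{Existing one-step methods}
The algorithm of \cite{LAM} selects $n+m$ measured transitions. Its Bellman equation is (\ref{pi}) with $Y$ equal to the model that interpolates them. If this equation has a positive definite solution, then the evaluated gain stabilizes the interpolating model, and by Lemma~\ref{lempi} so does every later gain. Least-squares certainty equivalence likewise returns a gain that stabilizes a fitted one-step model.

A robust one-step design instead seeks a gain that stabilizes every pair $(A',B')$ with
\begin{equation}
[\chi_1\ \cdots\ \chi_N]-W_+=A'\big([\chi_0\ \cdots\ \chi_{N-1}]-W_-\big)+B'[u_0\ \cdots\ u_{N-1}]
\label{unstr}
\end{equation}
for some bounded matrices $W_+$ and $W_-$, which are not required to share columns.

\begin{thm}
\label{thone}
Let $h\ge18$ and $L\ge1$. There are a controllable scalar system with $\|\Theta^*\|\le h$ and a record of it with $\rho_L\le36/h$ such that the following statements hold.
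\begin{enumerate}
\item[(i)] Fit a one-step model by least squares to any set of measured transitions whose regressors have full rank. Every gain that stabilizes this model makes the true closed loop unstable.
\item[(ii)] No gain stabilizes all pairs that satisfy (\ref{unstr}) with $\|\col(W_+,W_-)\|\le\|W\|$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the system $(a,b)$, the input above and $x_0=1$. Let $w_{L+1}=-2b$ and $w_k=0$ otherwise. Then
\[
\chi_{L+1}=a\chi_L-b,\qquad \chi_{L+2}=a(\chi_{L+1}+2b),\qquad \chi_{k+1}=a\chi_k\quad\text{for all other }k .
\]
Since $\chi_L\ge1$, the measurements are nondecreasing. By (\ref{half}), $\rho_L\le4b=36/h$.

(i) The set must contain the transition $k=L$, which is the only one with a nonzero input, and at least one other transition. The coefficient $\hat b$ fits the transition $k=L$ exactly. The coefficient $\hat a$ is a weighted average of the ratios $\chi_{k+1}/\chi_k\ge a$ over the other transitions. Hence $\hat a\ge a>1$ and $\hat b=\chi_{L+1}-\hat a\chi_L\le-b$. A gain with $\hat a-\hat bK<1$ is therefore negative, and then $a-bK>1$.

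(ii) The pair $(a,b)$ satisfies (\ref{unstr}) with the true noise. Its rows $W_+$ and $W_-$ are orthogonal and have norm $2b=\|W\|$. The pair $(a,-b)$ satisfies (\ref{unstr}) with the same $W_-$ and with $W_+=0$. These two pairs have no common stabilizing gain.
\end{proof}

On the data of Theorem~\ref{thone}, with a power of two $L$ and $2\le L\le h$, the least-squares version of Algorithm 1 has
\[
\varepsilon=O\big(L^{-1/2}+h^{-1/2}\log L\big).
\]
As $L$ and $h$ grow, its relative cost error tends to zero. On the same data, the one-step methods above do not return a stabilizing gain.

\section{Conclusion}
\label{secconc}
We extended the convergence theorem for off-policy Q-learning to a multi-step algorithm whose worst-case margin against measurement noise is optimal up to logarithmic factors. For data that are exciting at depth $L$, the best margin has order $\sqrt{\min\{L,h\}}/h$ up to such factors, whereas the one-step methods considered here can fail at order $1/h$. The orders of the upper and lower bounds agree exactly when the state dimension is fixed and $L\le h/\log_2^2h$. We did not optimize the numerical constants, and we do not know whether the logarithmic factors are necessary in general. The treatment of process noise and the selection of $L$ from the data remain open.

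\end{document}
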